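# Causal Vector-valued Witsenhausen Counterexamples with Memory: Optimal Cost and the Value of Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the vector-valued Witsenhausen counterexample with causal encoder and causal decoder, when the state is a stationary Gaussian process with an arbitrary spectral density and the channel noise is white Gaussian. Let $k^2$ be the weight of the power cost. (i) For $k\ge2$, we determine the optimal long-run cost exactly, with and without channel feedback. It is the value of a convex program over linear time-invariant filters. (ii) For each $k\ge2$, feedback strictly lowers this cost if and only if the state is not white. For suitable spectra, and estimation costs near the uncontrolled one, it saves an arbitrarily large factor in power. (iii) For every $k>0$, one explicit formula gives both optimal costs within universal constant factors. Hence feedback never lowers the weighted cost by more than a universal factor.

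## I. Introduction

Witsenhausen's counterexample [1] shows that two decision makers (DMs) with different information may need nonlinear strategies in a Linear Quadratic Gaussian problem. Wu and Verdú [2] studied it by optimal transport. Recently, Lu and Li [3] found the exact parameters for which linear strategies are optimal in the scalar problem. In particular, they are optimal for all state variances if and only if $k\ge2$.

The vector-valued formulation [4] opened the problem to coding methods. Grover, Park and Sahai [5] determined the optimal cost within a constant factor, and coordination coding gave single-letter regions when one DM is causal [6], [7]. These results assume an i.i.d. state. Once the vector index represents time, this excludes even the output of a first-order linear plant.

The assumption also matters for the role of feedback. Zhao, Le Treust and Oechtering [8] proved that two causal DMs can only time-share scalar strategies, and that channel feedback does not help them, since past observations say nothing about the current state. With memory, the encoder can describe future states in advance, and decoding errors can propagate. The problem then no longer reduces to the scalar one.

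In this paper, we treat the two causal-causal models of [8] for every Gaussian state with a spectral density. For $k\ge2$ we solve both exactly, and we show that white states are the *only* states for which feedback is useless. For $k<2$, our result is a characterization within universal constants. It involves the state only through its prediction errors and its distortion-rate function. These results parallel those for channels with colored Gaussian noise, where the feedback capacity has a variational formula [9] and is at most twice the nonfeedback capacity [10].

The closest earlier results are [3], [5] and [8]. As in [3], our exact converse fixes the best linear decoder, completes a square, and bounds the gain of a nonlinear decoder by relative entropy. The new step is a martingale bound that handles memory and feedback with no loss in the uniform threshold. Our nonlinear scheme builds on lattice quantization [5], prediction based on reverse water-filling [11], and pulse-position signaling [12].

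## II. System Model

The state $(X_{0,t})_{t\in\mathbb Z}$ is a centered stationary Gaussian process with spectral density $\Phi$. We write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$ and assume $0<Q=\langle\Phi\rangle<\infty$. The state is *white* if $\Phi$ is constant almost everywhere. The noise $(Z_t)$ is i.i.d. Gaussian and independent of the state. By scaling, we take its variance to be one. The interim state and the channel output are
$$X_{1,t}=X_{0,t}+U_{1,t},\qquad Y_t=X_{1,t}+Z_t .$$
We write $Y^t=(Y_1,\dots,Y_t)$. Logarithms are natural.

**Definition II.1.** A control design of length $n$ consists of maps $U_{1,t}=f_t(X_0^t)$ and $U_{2,t}=g_t(Y^t)$, $1\le t\le n$. In a design *with feedback*, $U_{1,t}=f_t(X_0^t,Y^{t-1})$. The maps may also depend on an independent random seed. The costs of the design are
$$P=\frac1n\sum_{t=1}^n\mathbb E\,U_{1,t}^2,\qquad S=\frac1n\sum_{t=1}^n\mathbb E(X_{1,t}-U_{2,t})^2 .$$

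**Definition II.2.** The optimal cost $J(k)$ is the infimum of $k^2P+S$ over all lengths and all designs without feedback. The optimal power $P(s)$ is the infimum of $P$ over such designs with $S\le s$. With feedback, we write $J_{\mathsf f}(k)$ and $P_{\mathsf f}(s)$.

For $J$ and $J_{\mathsf f}$, the seed can be fixed, so deterministic designs suffice. Designs can be concatenated, so the infimum over $n$ is also the limit as $n\to\infty$. When a design is repeated, its empirical costs converge in $L^1$ by the ergodic theorem. The notion of achievability in [8] therefore gives the same optimal costs.

Without control, the long-run estimation cost is $S_0=1-e^{-\langle\log(1+\Phi)\rangle}$. We now state the three results. Their proofs are in the appendices.

### A. Exact Cost for $k\ge2$

Let $z=e^{-i\omega}$ denote the unit delay. For real polynomials $F,G$ in $z$ with $G(0)=1$, put $\Psi=|F|^2\Phi+|G|^2$ and
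$$\mathcal J(F,G)=k^2\big\langle|F-1|^2\Phi+|G-1|^2\big\rangle+1-e^{-\langle\log\Psi\rangle}.\tag{1}$$

**Theorem II.3.** *For every spectral density $\Phi$ and every $k\ge2$,*
$$J(k)=\inf_F\mathcal J(F,1),\qquad J_{\mathsf f}(k)=\inf_{F,G}\mathcal J(F,G).$$
*If the logarithm in (1) is replaced on $[0,3/4]$ by its tangent at $3/4$, both infima are unchanged and the objective is convex.*

The corresponding encoder is $U_1=(F-1)X_0+(G-1)Z$. Feedback serves to recover the past noise and reshape its spectrum. Neither nonlinear coding nor time-sharing gives any further gain.

**Remark II.4.** The threshold $2$ cannot be lowered. For a white state, the innovation of $FX_0+GZ$ has variance at least $1+F(0)^2Q$. Both infima then equal the best scalar linear cost. By [3, Theorem 1], this cost is not optimal when $k<2$ and $Q$ is large enough.

### B. When Feedback Helps

**Theorem II.5.**

*(a) For every $k\ge2$, $J_{\mathsf f}(k)<J(k)$ if and only if the state is not white.*

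*(b) With $\phi=1/(1+\Phi)$,*
$$\liminf_{s\uparrow S_0}\frac{P(s)}{P_{\mathsf f}(s)}\ \ge\ \frac{\langle\phi^2\rangle-\langle\phi\rangle^2}{2\langle\Phi\phi^2\rangle}.\tag{2}$$

Together with [8], part (a) shows that feedback leaves the cost region unchanged exactly when the state is white.

**Example.** Let $\Phi=2Q$ for $|\omega|\le\pi/2$, and $\Phi=0$ elsewhere. The right side of (2) equals $Q/2$. Thus the factor of power saved by feedback is unbounded.

### C. Approximate Cost for All Weights

Let $\Sigma_m=\operatorname{Var}(X_{0,m}\mid X_{0,t},\,t\le0)$ be the $m$-step prediction error. Let $D(R)$ be the distortion-rate function of the state, given for $0<\nu\le\infty$ by
$$R=\tfrac12\langle\log^+(\Phi/\nu)\rangle,\qquad D(R)=\langle\min(\Phi,\nu)\rangle .\tag{3}$$
For $L\ge1$, define
$$\Gamma(L)=\min\left\{L,\ \inf_{m\ge1}\left[\frac Lm+\Sigma_m+D\!\left(\frac{\min(L,\log m)}m\right)\right]\right\}.\tag{4}$$

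**Theorem II.6.** *There are universal constants $0<c<C<\infty$ such that, for every spectral density $\Phi$ and every $k>0$, with $L=1+\log^+(1/k^2)$,*
$$c\min(1,k^2)\,\Gamma(L)\le J_{\mathsf f}(k)\le J(k)\le C\min(1,k^2)\,\Gamma(L).$$
*In particular, $J(k)\le(C/c)J_{\mathsf f}(k)$.*

The constants given by the proof are large, and we do not optimize them. Below, $\lesssim$ and $\asymp$ hide universal constants only.

**Remark II.7.** The first entry of (4) is the power of memoryless lattice quantization. In the second, the encoder sends a few pulses of energy of order $L$ about every $m$ steps. Their positions carry about $\min(L,\log m)$ nats, which describe the predicted trajectory of the state. The encoder then steers the state onto the described trajectory, paying for the prediction error and the description error.

**Example.** Consider a Gauss–Markov state with correlation $\rho$ and innovation variance $q=Q(1-\rho^2)$. Then $\Sigma_m=Q(1-\rho^{2m})\asymp\min(Q,qm)$ and $D(R)\le\min(Q,q/(2R))$. For $k\le1$, we obtain
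$$J_{\mathsf f}(k)\asymp J(k)\asymp k^2\min\{L,\ Q,\ \sqrt{qL}\}.$$
For $\rho=0$, this is the scalar cost $k^2\min(L,Q)$ studied in [5]. For slowly varying states, it is smaller by an unbounded factor.

## Appendix A: Proof of Theorem II.3

Throughout the appendices, $\lambda=k^2$. We use the Hardy spaces $H^p$ of causal filters [13] and the Szegő–Kolmogorov theorem [14]. The latter states that a stationary process with log-integrable spectral density $\Psi$ has one-step linear prediction error $e^{\langle\log\Psi\rangle}$. It also states that its $n\times n$ covariance matrix $\mathsf T_n(\Psi)$ satisfies $\frac1n\log\det\mathsf T_n(\Psi)\to\langle\log\Psi\rangle$.

*Achievability.* Set $U_{1,t}=0$ until $t$ exceeds the degrees of $F$ and $G$. Afterwards, use $U_1=(F-1)X_0+(G-1)Z$. This needs no feedback if $G=1$. Otherwise, feedback reveals $Z^{t-1}$.

The output is eventually $FX_0+GZ$, with spectral density $\Psi$. The noise $Z_t$ is independent of past outputs and has covariance one with $Y_t$. If the output innovation has variance $v$, the error in estimating $X_{1,t}=Y_t-Z_t$ is therefore $1-1/v$. So the costs converge to
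$$P=\langle|F-1|^2\Phi+|G-1|^2\rangle,\qquad S=1-e^{-\langle\log\Psi\rangle}.\tag{5}$$
∎

*Converse.* Let $\lambda\ge4$. We treat both models together, with $G=1$ in the model without feedback.

**Step 1: The convex program.** Let $\ell$ be the modified logarithm, so that $\ell\ge\log$ and $\ell'(s)=1/\max(s,3/4)$. Let $\widetilde{\mathcal J}\ge\mathcal J$ be the modified objective. Allow $F$ to range over the closure $\mathcal H$ of the real polynomials in $L^2(\Phi)$. Allow $G$ to range over $H^2$, with real coefficients and $G(0)=1$.

Write $x=(F\sqrt\Phi,G)$ and $\Lambda=\langle\ell(|x|^2)\rangle$. Jensen's inequality gives $\Lambda\ge\langle\log|G|^2\rangle\ge0$. Along a line $x+td$, the derivative $\Lambda'$ is Lipschitz, and pointwise differentiation gives
$$(\Lambda')^2\le\tfrac{16}3\langle|d|^2\rangle,\qquad \Lambda''\ge-\tfrac83\langle|d|^2\rangle\quad\text{a.e.}$$
Hence $(1-e^{-\Lambda})''=e^{-\Lambda}(\Lambda''-\Lambda'^2)\ge-8\langle|d|^2\rangle$. The power term has second derivative $2\lambda\langle|d|^2\rangle$, so $\widetilde{\mathcal J}$ is convex. It is also continuous and coercive.

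Fix a minimizer $(F,G)$, with value $\mathcal J^*$, and put $\theta=e^{-\Lambda}\in(0,1]$. By polynomial approximation, $\inf\mathcal J\le\mathcal J^*$. It remains to show that the optimal cost is at least $\mathcal J^*$.

**Step 2: Properties of the minimizer.** The first-order conditions are
$$\big\langle[\lambda(F-1)+\theta\ell'(\Psi)F]\,\bar z^{\,j}\Phi\big\rangle=0,\qquad j\ge0,\tag{6}$$
and, with feedback,
$$\big\langle[\lambda+\theta\ell'(\Psi)]\,G\,\bar z^{\,j}\big\rangle=0,\qquad j\ge1.\tag{7}$$
Condition (7) says that $[\lambda+\theta\ell'(\Psi)]G\in\overline{H^2}$. Multiplying by $\bar G$ gives a real function in $\overline{H^1}$, which must be a constant $g$. Since $\langle|G|^2\rangle\ge1$,
$$[\lambda+\theta\ell'(\Psi)]\,|G|^2=g\ge\lambda.\tag{8}$$
As $\theta\ell'(\Psi)|G|^2\le1$, we get $3/4\le|G|^2\le g/\lambda$.

Moreover, $G$ is outer. Otherwise its outer factor, normalized to equal one at zero, would have smaller modulus and smaller cost, because $\langle|G-1|^2\rangle=\langle|G|^2\rangle-1$.

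In both models we therefore have $G,\,1/G\in H^\infty$ and
$$\Psi\ge\tfrac34,\qquad\theta=e^{-\langle\log\Psi\rangle},\qquad(\lambda+\theta/\Psi)|G|^2\ge\lambda.\tag{9}$$

Define the two-sided stationary processes
$$U^*=(F-1)X_0+(G-1)Z,\qquad Y^*=FX_0+GZ.$$
Let $M\in H^\infty$ be the outer function with $|M|^2=\theta/\Psi$ and $M(0)=\theta$. Then $\xi^*=\theta^{-1/2}MY^*$ is the normalized innovation sequence of $Y^*$, and $(MY^*)_t=\mathbb E[Z_t\mid Y^*_{\le t}]$.

The estimation error $\eta^*=MY^*-Z$ has variance $1-\theta$, and $\eta_t^*$ is independent of $Y^*_{\le t}$. As a difference of two white sequences, $\eta^*$ has a bounded spectral density.

**Step 3: The cost with the linear decoder.** Take any deterministic design of length $n$ with finite power. Extend it by $U_{1,t}=U^*_t$ for $t\notin[1,n]$. Put
$$w=U_1-U^*,\qquad u=G^{-1}w,\qquad\|u\|^2=\sum_{t\ge1}\mathbb E u_t^2<\infty.$$
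Then $Y=Y^*+w=FX_0+G(Z+u)$. The linear decoder $Y-MY$ has error $MY-Z=\eta^*+Mw$. We claim that
$$\lim_{T\to\infty}\sum_{t=1}^T\Big[\lambda\mathbb EU_{1,t}^2+\mathbb E(MY-Z)_t^2-\mathcal J^*\Big]=\lambda\|w\|^2+\|Mw\|^2\ge\lambda\|u\|^2.\tag{10}$$
The inequality follows from Parseval's identity and (9).

For the equality, expand the squares. The cross terms converge to $2\sum_{t=1}^n\mathbb E[w_t\gamma_t]$, where $\gamma_t=\lambda U_t^*+\sum_{j\ge0}M_j\eta^*_{t+j}$. This series converges in $L^2$, and
$$\gamma=[\lambda(F-1)+\theta F/\Psi]X_0+[(\lambda+\theta/\Psi)G-\lambda-\bar M]Z.$$
By (6) and Gaussianity, $\gamma_t$ is independent of $X_{0,\le t}$. With feedback, (7) shows that it is independent of $(X_{0,\le t},Z_{<t})$. In each model, these variables determine $w_t$. The cross terms vanish, which proves (10).

**Step 4: The gain of a nonlinear decoder.** Let $\mathcal F_t=\sigma(Y_{\le t})$ and $\epsilon_t=\mathbb E[(MY-Z)_t\mid\mathcal F_t]$. The minimum error in estimating $X_{1,t}$ from $\mathcal F_t$ is
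$$s_t=\mathbb E(MY-Z)_t^2-\mathbb E\epsilon_t^2.$$
We show that, for every $T$,
$$\sum_{t=1}^T\mathbb E\epsilon_t^2\le4\|u\|^2.\tag{11}$$

Put $Z'=Z+u$, $\xi=\theta^{-1/2}MY$ and $\eta=MY-Z'$. Given $(X_0,Z_{\le0})$, the vector $Z'^{\,t-1}$ determines $Z^{t-1}$ and $u_t$, by induction. Conditionally on these variables, $Z_t'$ is $\mathcal N(u_t,1)$. By the chain rule and data processing, the law of $(Y_{\le0},\xi^T,\eta^T)$ has relative entropy at most $\frac12\|u\|^2$ with respect to its starred counterpart.

Under the starred law, $(\xi^T,\eta^T)$ is Gaussian and independent of $\mathcal F_0$. Apply Gram–Schmidt under that law to extend $\xi_1,\dots,\xi_T$ to an orthonormal basis $\xi_1,\dots,\xi_{T'}$ of the span of $(\xi^T,\eta^T)$. Then
$$\eta_t=\sum_{i>t}\tau_{ti}\,\xi_i,\qquad\sum_i\tau_{ti}^2=1-\theta.$$
By absolute continuity, these identities also hold under the actual law.

Under the actual law, let $\mu_i=\mathbb E[\xi_i\mid\mathcal F_0,\xi^{i-1}]$. A law with mean $\mu$ has relative entropy at least $\mu^2/2$ with respect to $\mathcal N(0,1)$. The chain rule, used as in [15], gives
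$$\sum_i\mathbb E\mu_i^2\le\|u\|^2.\tag{12}$$

Since $M$ is causal and $M(0)\neq0$, the field $\mathcal F_t$ is generated by $\mathcal F_0$ and $\xi^t$. Let $\Pi_t=\mathbb E[\,\cdot\mid\mathcal F_t]-\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. We split $\epsilon_t$ into two orthogonal parts, using the two expressions
$$(MY-Z)_t=\sqrt\theta\,\xi_t-Z_t=\eta_t+u_t.$$
As $Z_t$ is independent of $\mathcal F_{t-1}$, they give respectively
$$\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=\sqrt\theta\,\mu_t,\qquad\Pi_t\epsilon_t=\sum_{i>t}\tau_{ti}\Pi_t\mu_i+\Pi_tu_t.$$
The projections $\Pi_t$ are mutually orthogonal. By Cauchy–Schwarz and (12),
$$\sum_t\mathbb E\Big(\sum_i\tau_{ti}\Pi_t\mu_i\Big)^2\le(1-\theta)\sum_i\sum_t\mathbb E(\Pi_t\mu_i)^2\le(1-\theta)\|u\|^2.$$
Consequently,
$$\sum_{t=1}^T\mathbb E\epsilon_t^2\le\big[\theta+(\sqrt{1-\theta}+1)^2\big]\|u\|^2=\big(2+2\sqrt{1-\theta}\big)\|u\|^2,$$
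which proves (11).

**Step 5: Removing the extension.** Since $\lambda\ge4$, (10) and (11) give
$$\liminf_{T\to\infty}\sum_{t=1}^T\big[\lambda\mathbb EU_{1,t}^2+s_t-\mathcal J^*\big]\ge0.\tag{13}$$
The first $n$ terms sum to at most $n(\lambda P+S-\mathcal J^*)$.

For $t>n$, let $v_t\ge1/\theta$ be the error in predicting $Y^*_t$ from its past with $Y_1^*,\dots,Y^*_n$ deleted. Since $Y=Y^*$ outside $[1,n]$, we have $s_t\le1-1/v_t$. The $t$-th term of (13) is thus at most $\theta-1/v_t\le\log(\theta v_t)$. Furthermore,
$$\sum_{t=n+1}^T\log(\theta v_t)=2I(Y^{*n};Y^*_{n+1},\dots,Y_T^*\mid Y^*_{\le0})\le-n\log\theta+\log\det\mathsf T_n(1/\Psi).\tag{14}$$

To see the inequality, put $\widetilde Y=\Psi^{-1}Y^*$. Then $\mathbb E[\widetilde Y_sY_t^*]=\mathbf 1\{s=t\}$, and $\widetilde Y^n$ has covariance $\mathsf T_n(1/\Psi)$. So the covariance of $Y^{*n}$ given all other outputs is at least $\mathsf T_n(1/\Psi)^{-1}$. Its covariance given $Y^*_{\le0}$ has determinant $\theta^{-n}$.

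By the Szegő–Kolmogorov theorem, the right side of (14) is $o(n)$. Therefore $\lambda P+S\ge\mathcal J^*-o(1)$, uniformly over designs of length $n$. Letting $n\to\infty$ completes the proof. ∎

## Appendix B: Proof of Theorem II.5

*Part (a).* For a white state, equality follows from Theorem II.3 and Remark II.4.

Conversely, suppose $J_{\mathsf f}(k)=J(k)$. A minimizer $(F,1)$ of $\widetilde{\mathcal J}$ without feedback is then also a minimizer with feedback. Equation (8) with $G=1$ shows that $\Psi=1+|F|^2\Phi$ is constant.

Hence $\lambda(F-1)+\theta F/\Psi$ belongs to $\mathcal H$. By (6) it is also orthogonal to $\mathcal H$, so it vanishes. Thus $F$ equals the positive constant $\lambda/(\lambda+\theta/\Psi)$ in $L^2(\Phi)$. It follows that $\Phi=(\Psi-1)/F^2$ is constant. ∎

*Part (b).* Put $\alpha=(1-S_0)\langle\Phi\phi^2\rangle^{1/2}$ and $d=\langle|F-1|^2\Phi\rangle^{1/2}$. At weight $4$, the convex function $\widetilde{\mathcal J}$ lies above its tangent at $(1,1)$. For $\lambda>4$, Cauchy–Schwarz then gives
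$$\mathcal J(F,1)\ge S_0-2\alpha d+(\lambda-4)d^2\ge S_0-\frac{\alpha^2}{\lambda-4}.$$
By Theorem II.3, this bounds $\lambda P+S$ for every design without feedback. Optimizing over $\lambda$ yields $S_0-S\le2\alpha\sqrt P+4P$. Thus, as $s\uparrow S_0$,
$$P(s)\ge(1-o(1))\frac{(S_0-s)^2}{4\alpha^2}.$$
The same tangent argument in both variables shows that $P_{\mathsf f}(s)>0$ for $s<S_0$.

We may assume that the state is not white. Let $c_j$ be the Fourier coefficients of $\phi$, and take $r$ with $b_r=\sum_{j=1}^rc_j^2>0$. In (5), choose $F=1$ and $G=1-\varepsilon\sum_{j=1}^rc_jz^j$. Then $P=\varepsilon^2b_r$ and $S=S_0-2(1-S_0)b_r\varepsilon+O(\varepsilon^2)$. Hence
$$P_{\mathsf f}(s)\le(1+o(1))\frac{(S_0-s)^2}{4(1-S_0)^2b_r}.$$
Since $b_r\to\frac12(\langle\phi^2\rangle-\langle\phi\rangle^2)$, we obtain (2). ∎

## Appendix C: Proof of Theorem II.6

It suffices to treat $k\le1$. Indeed, (3) and the inequality $\log(1+\Phi)\le\min(\Phi,\nu)+\log^+(\Phi/\nu)$ give $S_0\le\min\{1,D(R)+2R\}$ for all $R$. So, for $k\ge1$,
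$$J_{\mathsf f}(1)\le J_{\mathsf f}(k)\le J(k)\le S_0\le2\Gamma(1).$$

From now on, $\lambda=e^{1-L}\le1$. Filters act on sequences set to zero for $t\le0$. We write $\|V\|_n^2=\frac1n\sum_{t=1}^n\mathbb EV_t^2$, and $\lfloor x\rceil$ for the nearest integer to $x$.

An integer variable $K$ with $\mathbb EK^2\le\kappa$ satisfies
$$H(K)\le\tfrac12\log\big(2\pi e(\kappa+\tfrac1{12})\big),\qquad\text{and}\qquad H(K)\le4\kappa\log(1/\kappa)\ \text{ if }\kappa\le1/e.\tag{15}$$
The first bound follows by adding independent uniform noise. The second follows by comparison with the probability mass function proportional to $\kappa^{|j|}$.

Both directions of the proof use the following filter.

**Lemma C.1.** *For $R\ge0$ and $\delta>0$, there is a real polynomial $A$ with $A(0)=1$, $|A|\le e^R$ on the unit circle, and $\langle|A|^2\Phi\rangle\le e^{2R}(D(R)+\delta)$.*

*Proof.* Take the outer function with squared modulus $e^{2R}\min(1,\nu/\Phi)$. By (3), it equals one at zero and has squared $L^2(\Phi)$ norm $e^{2R}D(R)$. Its Fejér means keep the constant term and the bound $e^R$, and they converge almost everywhere. Dominated convergence gives the claim. ∎

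*Converse.* Let $\delta>J_{\mathsf f}(k)/\lambda$ and $\varepsilon=\delta/L$. We show that $\Gamma(L)\lesssim\delta$. Since $\Gamma(L)\le L$, we may assume $\varepsilon\le\varepsilon_0$, for a small universal constant $\varepsilon_0$. For every large $n$, there is a deterministic design with feedback such that $P\le\delta$ and $S\le\lambda\delta$.

**Step 1: The decoder can predict.** We have $\|X_0-U_2\|_n\le2\sqrt\delta$. Let $R$ be the least rate with $D(R)\le4\delta$. The rate-distortion converse for stationary sources [16] and the chain rule give
$$nR\le I(X_0^n;Y^n)\le\sum_{t=1}^nI(X_{1,t};Y_t\mid Y^{t-1}).\tag{16}$$
Take $A$ from Lemma C.1 and put $p=(1-A)U_2$. Then $p_t$ is a function of $Y^{t-1}$, and
$$X_1-p=U_1+AX_0+(1-A)(X_0-U_2).$$
For large $n$, it follows that
$$\|X_1-p\|_n\le\big(1+\sqrt5e^R+2(1+e^R)\big)\sqrt\delta+o(1)\le8e^R\sqrt\delta.\tag{17}$$

**Step 2: The information rate is small.** Define
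$$K_t=\big\lfloor(X_{1,t}-p_t)/\sqrt{2L}\big\rceil,\qquad\sigma_t^2=\mathbb E\operatorname{Var}(X_{1,t}\mid Y^{t-1},K_t).$$
Since $|\lfloor x\rceil|\le2|x|$, (17) gives $\|K\|_n^2\le128e^{2R}\varepsilon$.

To bound $\sigma_t^2$, let $X,X'$ be i.i.d., let $\varphi$ be the standard Gaussian density, and let $f$ be the density of $X+Z$. By Cauchy–Schwarz,
$$\operatorname{mmse}(X\mid X+Z)=\tfrac12\mathbb E\Big[(X-X')^2\!\int\frac{\varphi(y-X)\varphi(y-X')}{f(y)}dy\Big]\ge\tfrac12\mathbb E\big[(X-X')^2e^{-(X-X')^2/4}\big].$$
Given $(Y^{t-1},K_t)$, the variable $X_{1,t}$ lies in an interval of length $\sqrt{2L}$. Hence $\sigma_t^2\le e^{L/2}\mathbb E(X_{1,t}-U_{2,t})^2$, and
$$\frac1n\sum_t\sigma_t^2\le e^{1-L/2}\delta\le2\varepsilon.\tag{18}$$

The $t$-th term of (16) is at most $H(K_t)+\sigma_t^2/2$. Applying (15) to $K$ at a uniformly random time gives
$$e^{2R}\le e^{2\varepsilon}\,2\pi e\big(128e^{2R}\varepsilon+\tfrac1{12}\big).$$
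As $2\pi e/12<2$, this forces $e^{2R}\le2$ when $\varepsilon_0$ is small. Therefore
$$\|K\|_n^2\le256\varepsilon.\tag{19}$$
The second bound in (15) now gives $R\lesssim\varepsilon\log(1/\varepsilon)$. Also, (16) and (17) give $R\le\frac12\|X_1-p\|_n^2\le64\varepsilon L$. Thus, for a universal $C_1$,
$$R\le C_1\varepsilon\min\{L,\log(1/\varepsilon)\}.$$

Put $c_1=\min\{1/(2C_1),10^{-5}\}$ and $m=\lfloor c_1/\varepsilon\rfloor$. For small $\varepsilon_0$, we have $m\ge c_1/(2\varepsilon)\ge\varepsilon^{-1/2}$. Then $\min(L,\log m)/m\ge R$, and
$$\frac Lm+D\Big(\frac{\min(L,\log m)}m\Big)\lesssim\delta.\tag{20}$$

**Step 3: The decoder learns little in some window of length $m$.** Take $n\ge2m$. Averaging (18), (19) and $\|X_0-U_2\|_n^2\le4\delta$ over windows, we find $s\in[0,n-m]$ such that
$$\beta:=\sum_{t=s+1}^{s+m}\big[\mathbb P(K_t\ne0)+\sigma_t^2\big]\le1032c_1,\qquad\mathbb E(X_{0,s+m}-U_{2,s+m})^2\le16\delta.$$
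Let $b_t(Y^{t-1})=\mathbb E[X_{1,t}\mid Y^{t-1},K_t=0]$. Keep all maps fixed, and consider two modifications of the channel input within the window.

- In the *stopped* system, the input is replaced by $b_t(Y^{t-1})$ from the first time at which $K_t\neq0$.
- In the *blind* system, the input is $b_t(Y^{t-1})$ throughout the window.

We compare the laws of $(X_0^{s+m},Y^{s+m})$. Driven by the same noise, the actual and stopped systems differ with probability at most $\beta$. The relative entropy of the stopped law with respect to the blind law is
$$\tfrac12\sum_{t=s+1}^{s+m}\mathbb E\big[(X_{1,t}-b_t)^2\,\mathbf 1\{K_{s+1}=\dots=K_t=0\}\big]\le\beta/2.$$
By Pinsker's inequality, the actual and blind laws are within total variation $\beta+\sqrt\beta/2\le1/4$.

The event $|X_{0,s+m}-U_{2,s+m}|\le8\sqrt\delta$ has actual probability at least $3/4$, and hence blind probability at least $1/2$. In the blind system, $U_{2,s+m}$ is a function of $(X_0^s,Z^{s+m})$. Given these variables, $X_{0,s+m}$ is Gaussian with variance at least $\Sigma_m$. Bounding its density gives $\sqrt{2\pi\Sigma_m}\le32\sqrt\delta$. Together with (20), this proves $\Gamma(L)\lesssim\delta$. ∎

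The matching scheme has no feedback, so its encoder cannot see decoding errors. The next lemma shows that these errors do not accumulate under conditional-mean decoding, however the encoder depends on its past.

**Lemma C.2.** *Let $a\ge8$ and $X_{1,t}=\psi_t+aV_t$, with finite second moments. Suppose that $V^n$ is integer-valued and independent of $Z^n$, that $V_t=0$ outside a fixed set $\mathcal A$, and that $\psi_t$ is a function of $V^{t-1}$. Then*
$$\sum_{t=1}^n\operatorname{mmse}(X_{1,t}\mid Y^t)\lesssim|\mathcal A|\,e^{-a^2/40}.$$

*Proof.* Let $W_t=\lfloor Z_t/a\rceil$ for $t\in\mathcal A$, and $W_t=0$ otherwise. On $\mathcal A$ we have $V_t=\lfloor(Y_t-\psi_t)/a\rceil-W_t$ almost surely. By induction, $(Y^{t-1},W^{t-1})$ determines $\psi_t$. With $I_t=I(\psi_t;Y_t\mid Y^{t-1})$, (15) and the Gaussian tail bound give
$$\sum_tI_t\le\sum_tI(W^n;Y_t\mid Y^{t-1})\le H(W^n)\lesssim|\mathcal A|a^2e^{-a^2/8}.\tag{21}$$

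For $t\notin\mathcal A$, we use the identity $I(X;X+Z)=\frac12\int_0^1\operatorname{mmse}(X\mid\sqrt\gamma X+Z)\,d\gamma$ of [17]. Its integrand is nonincreasing, so $\operatorname{mmse}(X_{1,t}\mid Y^t)\le2I_t$.

For $t\in\mathcal A$, put $\chi=e^{2\pi i\psi_t/a}$. Then $\mathbb E[e^{2\pi iY_t/a}\mid Y^{t-1},\psi_t]=e^{-2\pi^2/a^2}\chi$. Pinsker's inequality gives
$$\mathbb E\big|\chi-\mathbb E[\chi\mid Y^{t-1}]\big|^2\le2e^{4\pi^2/a^2}I_t\le4I_t.$$
Let the decoder draw an independent copy $\psi'$ from the law of $\psi_t$ given $Y^{t-1}$. Let $d$ be the distance from $\psi_t-\psi'$ to $a\mathbb Z$. Since $|\chi-e^{2\pi i\psi'/a}|\ge4d/a$, we get $\mathbb Ed^2\le a^2I_t/2$.

Let the decoder output the point of $\psi'+a\mathbb Z$ nearest to $Y_t$. Its error equals $d$ if $d+|Z_t|<a/2$, and never exceeds $d+2|Z_t|$. It is therefore at most $3d+2|Z_t|\mathbf 1\{|Z_t|\ge a/4\}$. The conditional mean does at least as well, so
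$$\operatorname{mmse}(X_{1,t}\mid Y^t)\lesssim a^2I_t+ae^{-a^2/32}.$$
Summing over $t$ and using (21) proves the lemma. ∎

**Lemma C.3.** *For every integer $l\ge1$, there is an injection $\iota:\mathbb Z^l\to\mathbb Z^{2^l}$ with $|\iota(q)|_2^2\le242\,(1+|q|_2^2/l)$.*

*Proof.* For an integer $r\ge1$, the number of $q$ with $|q|_1\le rl$ is at most
$$2^l\binom{rl+l}l\le(2e(r+1))^l\le(11r+1)^l.$$
The number of $v\in\mathbb Z^{2^l}$ with $|v|_1\le11r$ is at least
$$\binom{2^l+11r}{11r}=\prod_{j=1}^{11r}\Big(1+\frac{2^l}j\Big)\ge\prod_{j=1}^{11r}\Big(1+\frac1j\Big)^l=(11r+1)^l.$$
Matching the two lattices in order of increasing $\ell_1$ norm gives $|\iota(q)|_2\le|\iota(q)|_1\le11(1+|q|_1/l)$. Cauchy–Schwarz gives the claim. ∎

*Achievability.* Put $a^2=80L$. The encoder $X_{1,t}=a\lfloor X_{0,t}/a\rceil$ has $P\le20L$ and, by Lemma C.2, $S\lesssim e^{-2L}\le\lambda$. Thus $J(k)\lesssim\lambda L$. This also covers all $m$ in (4) below any universal constant $m_0$.

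Fix $m\ge m_0$, with $m_0$ large, and put
$$r=\min(L,\log m),\qquad R=\frac rm,\qquad\delta=\frac Lm+\Sigma_m+D(R),$$
$$h=\Big\lfloor\frac1{32R}\Big\rfloor,\qquad l=\lceil r\rceil,\qquad T=hl.$$
Then $h\ge1$, $m/64\le T\le m/16$, and $2^l\le2\min(e^L,m^{\log2})\le T$. We divide time into frames of length $T$, each made of $l$ blocks of length $h$. We must show that $J(k)\lesssim\lambda\delta$.

**Step 1: Two predictors.** Choose a linear time-invariant predictor $\widetilde X_t$ of $X_{0,t}$ that uses finitely many states up to time $t-m$ and has stationary error at most $\Sigma_m+L/m\le\delta$.

Take $A$ from Lemma C.1. Its coefficients satisfy $\sum_{j\ge1}A_j^2\le e^{2R}-1\le4R$, and therefore $\sum_{1\le j<h}|A_j|\le1/2$. Let $A^\dagger$ be the Taylor polynomial of $1/A$ of degree $h-1$. By the geometric series, the absolute values of its coefficients sum to at most $2$.

The polynomial $B=1-AA^\dagger$ has no term of degree below $h$. Its other coefficients are those of $(1-A)A^\dagger$. Hence
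$$h\sum_jB_j^2\le16hR\le\tfrac12.\tag{22}$$
Since $|1-B|\le2|A|$, Lemma C.1 and the choice of $\widetilde X$ give
$$\limsup_n\|(1-B)\widetilde X\|_n^2\lesssim\delta.\tag{23}$$

**Step 2: One integer per block.** Define recursively
$$\psi=B(\psi+\hat e),\qquad e=\widetilde X-\psi,$$
where $\hat e$ is chosen as follows. In block $i$, draw a uniformly random time $\tau_i$. Round $e_{\tau_i}/\sqrt\delta$ at random to a neighboring integer $q_i$, without bias. Set $\hat e_{\tau_i}=h\sqrt\delta\,q_i$, and $\hat e_t=0$ elsewhere in the block.

Since $B$ has delay $h$, the values of $e$ on a block are determined by $X_0$ and the draws of earlier blocks. Conditionally on these, $\hat e_t$ has mean $e_t$ and second moment at most $h(e_t^2+\delta/4)$. Also, $\hat e_s\hat e_t=0$ for distinct $s,t$ in the block.

Thus $\zeta=\hat e-e$ is uncorrelated with $X_0$ and across blocks. Within a block, its covariance matrix is at most $\operatorname{diag}\big(h(\mathbb Ee_t^2+\delta/4)\big)$. From $e=(1-B)\widetilde X-B\zeta$ and (22),
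$$\|e\|_n^2\le\|(1-B)\widetilde X\|_n^2+\tfrac12\big(\|e\|_n^2+\delta/4\big).$$
By (23), $\limsup_n\|e\|_n^2\lesssim\delta$. Moreover,
$$\mathbb Eq_i^2\le\frac14+\frac1{h\delta}\sum_{t\in\text{block }i}\mathbb Ee_t^2,$$
so the long-run average of $\mathbb Eq_i^2$ is bounded by a universal constant.

**Step 3: Signaling.** Let $q^{(j)}\in\mathbb Z^l$ collect the integers of frame $j$. Since $\widetilde X_t=0$ for $t\le m$, we have $q^{(1)}=0$. Since $2T\le m$, the encoder can compute $q^{(j+1)}$ before frame $j$ begins.

Let $V$ equal $\iota(q^{(j+1)})$ on the first $2^l$ times of frame $j$, and zero elsewhere. The encoder sets $X_1=\psi+aV$, that is,
$$U_1=(\widetilde X-X_0)-e+aV.$$
By Step 2 and Lemma C.3, its power over a large number of frames satisfies $P\lesssim\delta+a^2/T\lesssim\delta$.

Fix a value of the seed for which this bound holds. Then $\psi_t$ is a function of $V^{t-1}$, because the integers of each frame are sent during the preceding frame. Lemma C.2 gives
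$$S\lesssim\frac{2^l}Te^{-2L}\lesssim\frac{e^{-L}}m\le\lambda\delta.$$
Hence $J(k)\lesssim\lambda\delta$. Taking the infimum over $m$ gives $J(k)\lesssim\lambda\Gamma(L)$. ∎

## References

[1] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, 1968.

[2] Y. Wu and S. Verdú, "Witsenhausen's counterexample: A view from optimal transport theory," in *Proc. IEEE CDC-ECC*, 2011.

[3] Y. Lu and T. Li, "Linear optimality in the Witsenhausen's counterexample," arXiv:2610.25853, 2026.

[4] P. Grover and A. Sahai, "Witsenhausen's counterexample as assisted interference suppression," *Int. J. Syst., Control Commun.*, vol. 2, 2010.

[5] P. Grover, S. Y. Park, and A. Sahai, "Approximately optimal solutions to the finite-dimensional Witsenhausen counterexample," *IEEE Trans. Autom. Control*, vol. 58, no. 9, 2013.

[6] M. Le Treust and T. J. Oechtering, "Power-estimation trade-off of vector-valued Witsenhausen counterexample with causal decoder," *IEEE Trans. Inf. Theory*, vol. 70, no. 3, 2024.

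[7] M. Zhao, M. Le Treust, and T. J. Oechtering, "Coordination coding with causal encoder for vector-valued Witsenhausen counterexample," in *Proc. IEEE ISIT*, 2024.

[8] M. Zhao, M. Le Treust, and T. J. Oechtering, "Causal vector-valued Witsenhausen counterexamples with feedback," in *Proc. IEEE ITW*, 2024, arXiv:2408.03037.

[9] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, 2010.

[10] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[11] R. Zamir, Y. Kochman, and U. Erez, "Achieving the Gaussian rate-distortion function by prediction," *IEEE Trans. Inf. Theory*, vol. 54, no. 7, 2008.

[12] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, no. 5, 1990.

[13] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

[14] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. Univ. of California Press, 1958.

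[15] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[16] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[17] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.
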